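\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CPIR}{C_{\mathrm{PIR}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Download Costs for Private Matrix-Product Retrieval with a
Concealed Operand and Tall Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
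\maketitle

\begin{abstract}
A user holding a uniformly random rank-$k$ matrix $\A\in\Fq^{m\times m}$ wants
$\A^\top\B^{(\theta)}$, where $\B^{(1)},\dots,\B^{(L)}$ are $m\times b$ files
replicated on $N$ servers. Each file is the first $b$ columns of $\A$ plus an
i.i.d.\ innovation of entropy $h$ per entry. No $P_c$ servers may learn
$\theta$, or anything about $\A$ beyond what the files reveal. Put
$\rho=P_c/N$. For tall files, $b=o(m)$, we prove that every scheme with
vanishing error, linear or not, downloads at least
\[
 \frac{1-\rho^L}{1-\rho}\min\{k,hm\}
 +\rho^{L-1}\min\Bigl\{L(hm-k)^+,\frac{\rho k}{1-\rho}\Bigr\}-o(m)
\]
symbols per column. For noncolluding servers and uniform innovations this bound
is attained at every rank. For arbitrary collusion and innovation law it is
attained when $L=1$, when $k\ge hm$, and when
$k\le k^*=hm\,L(N-P_c)/(L(N-P_c)+P_c)$. Below $k^*$ ordinary secret sharing is
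optimal, so the gain that private information retrieval draws from a finite
library disappears. For $b=1$ we determine the worst-case download to first
order for all parameters. We also determine the Jia--Jafar capacity of one-sided
secure batch multiplication with a user-known secret matrix whenever
$|k-(1-\rho)m|\ge2(b-1)$. For square files we show that the formula can fail,
and we prove a weaker converse for uniform innovations.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) hides which of $L$ files a user
wants~\cite{sj17,sj18}. Secure matrix multiplication hides the matrix that the
user applies to the data~\cite{ct18,jj21}. When a fraction $\rho$ of the servers
may collude, secret sharing hides both at a download of $1/(1-\rho)$ per desired
symbol. Hiding only the index is cheaper and costs
\begin{equation}
 1/\CPIR=1+\rho+\dots+\rho^{L-1}.
\end{equation}
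We ask how much of this saving remains when the operand is also secret.

Aliasgari and Nejatbakhsh~\cite{an26} study the retrieval of
$\A^\top\B^{(\theta)}$ from a library correlated with a rank-$k$ operand $\A$.
They prove the \emph{functional bound}
$D\ge H(\A^\top\B^{(\theta)}\mid\A)/\CPIR$ to first order, and they attain it
when the row space of $\A^\top$ is published. For a concealed row space they
obtain a larger bound, but only if the operand is hidden from all $N$ servers
jointly. They leave open the cost of concealing it from $P_c$ servers, including
whether the functional bound is then tight.

\subsection{This Work and Main Results}

We keep the protocols and the privacy definitions of~\cite{an26} and take $\A$
uniform among the matrices of rank $k$. We let the files have $b\le m$ columns,
so that $b=m$ is the model of~\cite{an26} and $b=1$ is matrix--vector
multiplication. With $h$ the entropy of an innovation entry, define
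\begin{equation}
 \Phi=\frac{\min\{k,hm\}}{\CPIR}
 +\rho^{L-1}\min\Bigl\{L(hm-k)^+,\;\frac{\rho k}{1-\rho}\Bigr\},
 \qquad
 k^*=\frac{L(N-P_c)}{L(N-P_c)+P_c}\,hm .
 \label{eq:phi}
\end{equation}
We prove that for $b=o(m)$ every scheme downloads at least $b\Phi-o(mb)$
symbols. The first term of $\Phi$ is the functional bound. The second is the
price of concealment, and it changes form at $k^*$. For $k\le k^*$ the two terms
add up to exactly $k/(1-\rho)$, the cost of secret sharing.

The mechanism is that a secret linear map acts as a hash function on whatever a
coalition knows. If the coalition's answers carry information about the product,
then those answers and the product together determine entire linear combinations
of the file's columns. A scheme that saves anything over secret sharing must
therefore deliver data that the user did not request. Index privacy forces it to
pay for such data once for each of the $L$ files.

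\noindent\textit{Scope.} For $L\ge2$ and $k^*<k<hm$ we match the bound only when
$P_c=1$ and the innovations are uniform. We do not determine the optimal download
for the square files of~\cite{an26}. Section~\ref{sec:square} gives bounds for
them and shows that \eqref{eq:phi} does not extend to them in general. Upload is
not charged.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{Exact download for tall files (main result).}
For $b=o(m)$ the optimal download is $b\Phi+o(mb)$ if $k\le k^*$, if $k\ge hm$,
if $L=1$, or if $P_c=1$ and the innovations are uniform
(Theorem~\ref{thm:capacity}). The converse (Theorem~\ref{thm:converse}) needs
none of these four conditions and covers nonlinear schemes over every fixed
field. The last case uses a new scheme (Theorem~\ref{thm:scheme}).

\item \textbf{Worst-case download for matrix--vector products.}
For $b=1$ and all other parameters, the optimal worst-case download is
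$\min\{k/(1-\rho),hm/\CPIR\}+o(m)$ (Theorem~\ref{thm:worst}). It can exceed the
average download at first order, which does not happen in PIR.

\item \textbf{Finite dimensions.}
For one uniform file, the better of secret sharing and downloading the file is
optimal to first order whenever $|k-(1-\rho)m|\ge2(b-1)$
(Theorem~\ref{thm:single}). In that range this determines a capacity left open
by Jia and Jafar (Corollary~\ref{cor:jj}).

\item \textbf{Square files.}
For uniform innovations the functional bound is not tight at any fixed ratio
$0<k/m<1$ (Proposition~\ref{prop:all}). With two servers and one file, a
transposition scheme downloads less than $b\Phi$ for a range of ranks
(Proposition~\ref{prop:transpose}).
\end{enumerate}

\subsection{Relationship to Prior Work}

Apart from~\cite{an26}, the closest work is that of Jia and Jafar~\cite{jj21}.
For one public matrix and a secret matrix known to the user, their Theorem~4
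bounds the capacity by $(1+\rho+\dots+\rho^{\lfloor m/k\rfloor-1})^{-1}$, which
is tight as $m/k\to\infty$. The bound comes from multi-message PIR~\cite{bu18},
that is, from operands that select coordinates. We use the randomness of the
whole operand and obtain exact values at finite ratios $m/k$. The capacity
$1-\rho$ of Chang and Tandon~\cite{ct18} concerns a decoder that may not use the
secret matrix, so its converse does not apply here. The same authors later added
a private index, gave achievable upload--download pairs, and asked for
converses~\cite{ct19}.

In private computation~\cite{sj19}, hiding one linear combination from
noncolluding servers costs no more than hiding an index. There the candidate
functions are fixed and the messages are long, which corresponds to $b$ much
larger than $m$. For several combinations in that regime the capacity is known
within a factor of two~\cite{gh23}. Private linear transformation~\cite{ks21}
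protects the support of the coefficients rather than their values.

Several of our tools are borrowed. The peeling argument is due to Sun and
Jafar~\cite{sj17,sj18} and was carried over to functional messages
in~\cite{an26}. We lower-bound the remainder that those proofs discard.
Conditional copies were introduced by Zhang and Yeung~\cite{zy98} and used for
PIR storage bounds by Tian~\cite{t20}. Our collision estimate is in the spirit of
the leftover hash lemma~\cite{ill89}. Choosing auxiliary variables to optimize an
entropy functional is a device used, for example, in~\cite{ggmt}. The scheme of
Theorem~\ref{thm:scheme} is built on the PIR code of Tian, Sun and
Chen~\cite{tsc19}.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:model} sets up the model.
Section~\ref{sec:single} introduces the collision inequality and treats one
file. Section~\ref{sec:multi} proves the main results, and
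Section~\ref{sec:square} considers square files. Sections~\ref{sec:disc}
and~\ref{sec:concl} discuss the results and conclude. Three lemmas are proved in
the appendices.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

All alphabets are finite. Logarithms and entropies are in base $q$. We write
$[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The parameters $q$, $L$,
$1\le P_c<N$ and the innovation law are fixed, and implied constants depend only
on them. Limits are taken as $m\to\infty$. We put $\rho=P_c/N$ and call a set
$\T\subseteq[N]$ of size $P_c$ a \emph{coalition}.

For $X\in\Fq^{m\times b}$ and a subspace $\K\subseteq\Fq^b$, let $X[\K]$ be the
restriction of the map $v\mapsto Xv$ to $\K$. A \emph{copy of $X$ over $\Gamma$}
is a variable $X'$ such that $(X',\Gamma)$ has the law of $(X,\Gamma)$ and, given
$\Gamma$, $X'$ is independent of all previously defined variables.

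Han's inequality~\cite{han78} states that the average of $H(Z_I\mid F)$ over all
$j$-subsets $I\subseteq[n]$ is at least $(j/n)H(Z_{1:n}\mid F)$.

\subsection{Data Model}

Let $1\le k<m$ and $1\le b\le m$. The operand $\A$ is uniform on the rank-$k$
matrices in $\Fq^{m\times m}$, and $\St$ consists of its first $b$ columns. The
files are
\begin{equation}
 \B^{(\ell)}=\St+X_\ell,\qquad \ell\in[L].
\end{equation}
All entries of the innovations $X=(X_1,\dots,X_L)$ are i.i.d., with entropy
$h\in(0,1]$. The index $\theta$ is uniform on $[L]$ and $\mathcal R$ is the
user's private randomness. The variables $\A,X,\theta,\mathcal R$ are
independent.

If $h=1$, the library is uniform and independent of $\A$. Replacing $\St$ by $0$
then leaves the problem unchanged, and we make this replacement. We put $k'=k$ if
$h=1$, and $k'=(k-b)^+$ otherwise.

\subsection{System Model}

Server $i\in[N]$ stores the library, receives $Q_i=f_i(\theta,\A,\mathcal R)$,
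and returns $\Y_i=g_i(Q_i,\B^{(1:L)})$. The user estimates
$\A^\top\B^{(\theta)}$ from $(\theta,\A,\mathcal R)$ and $\Y=\Y_{1:N}$, with
error probability $P_e$. As in~\cite{an26}, the download is $D=\sum_iH(\Y_i)$.

Given $\A$, the product is equivalent to $\A^\top X_\theta$, which takes at most
$q^{kb}$ values. Each index has error probability at most $LP_e$. Fano's
inequality therefore gives, for every $t\in[L]$,
\begin{equation}
 H(\A^\top X_t\mid\Y,\A,\mathcal R,\theta=t)\le\phi:=1+LP_ekb .
 \label{eq:fano}
\end{equation}

\subsection{Privacy and Security Constraints}

\begin{definition}[Admissibility~\cite{an26}]
A scheme is \emph{admissible} if every coalition $\T$ satisfies
\begin{equation}
 I(\theta;Q_\T,\Y_\T,\B^{(1:L)}\mid\A)=0,\qquad
 I(\A;Q_\T,\Y_\T\mid\B^{(1:L)})=0 .
 \label{eq:adm}
\end{equation}
\end{definition}

We write $D^*=d+o(mb)$ if every sequence of admissible schemes with $P_e\to0$
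has $D\ge d-o(mb)$ and some such sequence has $D\le d+o(mb)$. These statements
determine the download to first order when $k=\Theta(m)$.

\begin{lemma}[What a coalition knows]
\label{lem:view}
\begin{enumerate}[(a)]
\item In an admissible scheme, $Q_\T\indep(\A,\theta)\mid\St$ for every
coalition. Conversely, a scheme with $Q_\T\indep(\A,\theta)$ for every coalition
is admissible.
\item For every fixed $\Delta\in\Fq^{m\times b}$,
$\Pr[\A^\top\Delta=0\mid\St]\le q^{-k'\rank\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The model gives $Q_\T\indep\B^{(1:L)}\mid\A$, and \eqref{eq:adm} gives
$Q_\T\indep\A\mid\B^{(1:L)}$. So whenever $(a,\beta)$ has positive probability,
$Q_\T$ has the same law given $\A=a$ as given $\B^{(1:L)}=\beta$. Operands with
the same $\St$ have the same possible libraries. Hence the law of $Q_\T$ given
$\A$ depends only on $\St$. By \eqref{eq:adm}, conditioning further on $\theta$
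does not change it. Conversely, $Q_\T\indep(\A,\theta)$ implies
$Q_\T\indep(\A,\theta,\B^{(1:L)})$, which gives \eqref{eq:adm}.

(b) Fix $\St=s$ and let $j=\rank s$, so that $k-j\ge k'$. The law of $\A$ is
invariant under left multiplication by the invertible matrices that fix $s$.
These act transitively on the $k$-dimensional spaces containing the columns of
$s$. Thus $\ker\A^\top$ is a uniform $(m-k)$-dimensional subspace of the
$(m-j)$-dimensional space $\ker s^\top$. It contains a given $r$-dimensional
space with probability either $0$ or
$\prod_{i=0}^{r-1}(q^{m-k}-q^i)/(q^{m-j}-q^i)\le q^{-(k-j)r}$.
\end{proof}

\section{The Single-File Base Case}
\label{sec:single}

\subsection{Tool: A Collision Inequality}

In the next lemma $\Omega$ is what the user knows before the answers arrive, and
$\Omega_0$ is what a coalition knows. Two libraries with the same product reveal
information about the operand in proportion to the rank of their difference. The
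coalition does not have that information, so its answers must leave the library
more uncertain. The variable $\K$ may depend on everything, including the
operand, and is charged only through its entropy.

\begin{lemma}[Collision inequality]
\label{lem:collision}
Let $X=(X_1,\dots,X_n)$ and $X'=(X'_1,\dots,X'_n)$ be random tuples of
$m\times b$ matrices, and let $\Omega,\K$ be further random variables. Let
$\mathcal J\subseteq[n]$, and let $\Omega_0$ and the matrices $\A_j$,
$j\in\mathcal J$, be functions of $\Omega$. Assume that
\begin{enumerate}[(i)]
\item $X\indep\Omega$, and $(X',\Omega,\K)$ has the law of $(X,\Omega,\K)$;
\item $\Pr[\A_j^\top\Delta_j=0\text{ for all }j\in\mathcal J\mid\Omega_0]
\le q^{-k'\sum_j\rank\Delta_j}$ for all fixed matrices $\Delta_j$;
\item almost surely $\A_j^\top X_j=\A_j^\top X'_j$ for all $j\in\mathcal J$, and
$U:=u(X,\Omega_0,\K)=u(X',\Omega_0,\K)$ for a given function $u$.
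\end{enumerate}
Then
\begin{equation}
 H(X\mid U,\K,\Omega)\ge H(X'\mid X,\Omega)
 +k'\sum_{j\in\mathcal J}\E\rank(X_j-X'_j)-2H(\K).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\sum_{j\in\mathcal J}\rank(X_j-X'_j)$. Given $(X,X',\Omega_0)$, the tuple
$(\A_j)_j$ lies in the set where $\A_j^\top(X_j-X_j')=0$ for all $j$. By (i) and
(ii), this set has probability at most $q^{-k'r}$ under the law of $(\A_j)_j$
given $(X,\Omega_0)$. The relative entropy between the two conditional laws is
therefore at least $k'r$. Averaging,
\[
 k'\,\E r\le I\bigl((\A_j)_j;X'\mid X,\Omega_0\bigr)
 \le I(\Omega;X'\mid X,\Omega_0)=H(X'\mid X,\Omega_0)-H(X'\mid X,\Omega).
\]
Since $U$ is a function of $(X,\Omega_0,\K)$,
\[
 H(X'\mid X,\Omega_0)\le H(\K)+H(X'\mid U,\K,\Omega_0)
 =H(\K)+H(X\mid U,\K,\Omega_0),
\]
where the equality uses (i) and (iii). Finally, because $X\indep\Omega$,
\[
 H(X\mid U,\K,\Omega_0)-H(X\mid U,\K,\Omega)
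 \le I(X,\K;\Omega\mid\Omega_0)=I(\K;\Omega\mid X,\Omega_0)\le H(\K).
\]
The three displays give the claim.
\end{proof}

\subsection{Converse}

\begin{theorem}[Single-file converse]
\label{thm:single}
Let $L=1$ and $h=1$. Every admissible scheme satisfies
\begin{equation}
 (1-\rho)D\ge\min_{p\in\{0,\dots,b\}}\bigl\{(1-\rho)mp+(k-2p)(b-p)\bigr\}
 -2\log(4b+4)-\phi .
 \label{eq:single}
\end{equation}
If $|k-(1-\rho)m|\ge2(b-1)$, the minimum equals $b\min\{(1-\rho)m,k\}$.
\end{theorem}

\begin{proof}
Put $\Omega=(\A,\mathcal R)$ and $e=H(X\mid\Y,\Omega)$, so that
$D\ge H(\Y\mid\Omega)=mb-e$. Let $X'$ be a copy of $X$ over
$(\Omega,\Y,\A^\top X)$. By \eqref{eq:fano},
\[
 H(X'\mid X,\Omega)=H(X\mid\Omega,\Y,\A^\top X)\ge e-\phi .
\]
Let $\K=\ker(X-X')$, $p=\dim\K$, $r=b-p$ and $G=(\K,X[\K])$. There are at most
$4q^{pr}$ subspaces of dimension $p$, so $H(\K)\le\E[pr]+\log(4b+4)$.

For a coalition $\T$, apply Lemma~\ref{lem:collision} with $\Omega_0=Q_\T$ and
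$U=(\Y_\T,G)$. Hypothesis (i) holds because $X,X'$ are exchangeable given
$\Omega$ and $\K$ is symmetric in them. Hypothesis (ii) is
Lemma~\ref{lem:view}, and (iii) holds by construction. Hence
\[
 H(X\mid\Y_\T,G,\Omega)\ge e-\phi+k\,\E r-2H(\K).
\]
The left side equals $H(X\mid G,\Omega)-H(\Y_\T\mid G,\Omega)$. By Han's
inequality its average over $\T$ is at most
\[
 (1-\rho)H(X\mid G,\Omega)+\rho H(X\mid\Y,G,\Omega)\le(1-\rho)m\,\E r+\rho e .
\]
Therefore $(1-\rho)(mb-e)\ge\E[(1-\rho)mp+kr]-2H(\K)-\phi$, which gives
\eqref{eq:single}.

For the last statement put $\delta=(1-\rho)m-k$. The expression being minimized
is
\[
 kb+p(\delta-2r)=(1-\rho)mb+r(-\delta-2p).
\]
If $\delta\ge2(b-1)$, the first form is smallest at $p=0$, because $p\ge1$
forces $r\le b-1$. If $-\delta\ge2(b-1)$, the second form is likewise smallest
at $r=0$.
\end{proof}

\subsection{Achievability}

The following two schemes are known, and we record them for every $L$. The first
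is ramp secret sharing as used in~\cite{ct18}. The second is the scheme
of~\cite{an26} that retrieves the whole file.

\begin{proposition}[Two standard schemes]
\label{prop:standard}
There are admissible schemes with fixed-length answers that download
\begin{enumerate}[(a)]
\item $kb/(1-\rho)+O(b)$ symbols, with zero error;
\item $hmb/\CPIR+o(mb)$ symbols, with $P_e\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let the rows of $R\in\Fq^{k\times m}$ be a basis of the row space of
$\A^\top$. Stack the files into $\B\in\Fq^{Lm\times b}$. It suffices to obtain
$\widetilde R\B$, where $\widetilde R=[0\cdots R\cdots0]$ has $R$ in block
$\theta$. Choose $\nu$ with $q^\nu\ge N$, and pad $\widetilde R$ with zero rows
to a multiple of $\nu(N-P_c)$ rows. Grouping $\nu$ entries of a column into one
element of $\mathbb F_{q^\nu}$ splits $\widetilde R$ into $N-P_c$ equal-sized
matrices $\widetilde R_j$ over that field. With independent uniform matrices
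$K_j$ of the same size, put
\[
 F(x)=\sum_{j=0}^{P_c-1}K_jx^j+\sum_{j=0}^{N-P_c-1}\widetilde R_jx^{P_c+j}.
\]
Server $i$ receives $F(x_i)$ and returns $F(x_i)\B$, where $x_1,\dots,x_N$ are
distinct. Any $P_c$ queries are uniform given $(\A,\theta)$, so
Lemma~\ref{lem:view}(a) applies. Interpolation recovers every $\widetilde R_j\B$.

(b) There is a linear map $\sigma$ with $(h+o(1))mb$ outputs such that $X_\theta$
can be recovered from $\sigma(X_\theta)$ with vanishing error~\cite{cs82}. Over a
suitable fixed extension field, the scheme of~\cite{sj18} retrieves one of $L$
arbitrary blocks of a fixed length with zero error. It downloads $1/\CPIR$ per
symbol, and each coalition's queries are independent of the index. Use it
blockwise to retrieve $\sigma(\B^{(\theta)})$, then subtract $\sigma(\St)$ and
decode.
\end{proof}

\subsection{Capacity of One-Sided Secure Batch Multiplication}

In the problem $\mathrm{SDBMM}_{(\mathbf B,\mathbf B)}$ of~\cite{jj21}, written
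in our notation, the user wants $\A_j^\top X_j$ for $j\in[n]$ with zero error.
The matrices $\A_j\in\Fq^{m\times k}$ and $X_j\in\Fq^{m\times b}$ are independent
and uniform. The $\A_j$ are known to the user and secret-shared against $P_c$
servers. The $X_j$ are stored without a secrecy constraint. The capacity is the
supremum of $H((\A_j^\top X_j)_j\mid(\A_j)_j)/D$ over schemes and batch sizes
$n$, as $q\to\infty$. Our $(b,m,k,P_c)$ are their $(L,K,M,X)$.

\begin{corollary}
\label{cor:jj}
If $k<m$, $1\le P_c<N$ and $|k-(1-\rho)m|\ge2(b-1)$, this capacity equals
$\max\{k/m,\,1-\rho\}$. For $b=1$ the last condition always holds.
\end{corollary}

\begin{proof}
Downloading the $X_j$ gives rate $k/m$. Applying
Proposition~\ref{prop:standard}(a) to the block-diagonal matrix of the
$\A_j^\top$, with $n=N-P_c$, gives rate $1-\rho$.

For the converse, write the stored form of $X=(X_j)_j$ as a function of $X$ and
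an independent seed. Let $\Omega$ consist of the $\A_j$, their shares and this
seed. Let $\Omega_0$ consist of the seed and the coalition's shares. Hypothesis
(ii) of Lemma~\ref{lem:collision} holds with $\mathcal J=[n]$ and $k'=k$. The
proof of Theorem~\ref{thm:single} now applies with $\K=(\ker(X_j-X_j'))_j$, with
$\phi=0$, and with the terms $p$, $r$, $pr$ summed over $j$. It gives
\[
 (1-\rho)D\ge nb\min\{(1-\rho)m,k\}-2n\log(4b+4).
\]
The numerator of the rate is at most $nkb$, and the base-$q$ logarithm tends to
$0$.
\end{proof}

For example, with $N=2$, $P_c=1$, $m=2k$ and $b=1$ the capacity is $1/2$. The
upper bound of~\cite{jj21} is $2/3$.

\section{The Multi-File Regime: The Price of Concealment}
\label{sec:multi}

\subsection{Tools: Coupled Retrievals and Exposed Columns}
\label{sec:coupling}

Fix an admissible scheme. We run one retrieval for each index, coupled so that a
random coalition receives the same queries in all of them.

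Draw $\St$ and, independently, a uniform coalition $\T_0$. Draw $\bar Q$ from the
law of $Q_{\T_0}$ given $\St$, which by Lemma~\ref{lem:view}(a) does not depend
on the index. Then, independently for each $t\in[L]$, draw $(\A_t,\mathcal R_t)$
from the law of $(\A,\mathcal R)$ given $\St$ and
$f_{\T_0}(t,\A,\mathcal R)=\bar Q$. Let $\Omega$ collect all these variables, and
draw $X$ independently of $\Omega$. Put
\[
 Q^{[t]}_i=f_i(t,\A_t,\mathcal R_t),\qquad
 \Y^{[t]}_i=g_i\bigl(Q^{[t]}_i,(\St+X_\ell)_\ell\bigr),\qquad
 V_t=\A_t^\top X_t .
\]
The answers $\bar\Y=\Y^{[t]}_{\T_0}$ are the same for every $t$.

Given $(\St,\T_0)$, the pair $(\A_t,\mathcal R_t)$ has the law of
$(\A,\mathcal R)$ given $\St$. By Lemma~\ref{lem:view}(a), the law of $\A_\ell$
given $(\St,\T_0,\bar Q)$ is the law of $\A$ given $\St$. Consequently, for each
$t$,
\begin{equation}
 \T_0,\quad(\A_t,\mathcal R_t),\quad(\A_\ell)_{\ell\ne t}
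 \quad\text{are mutually independent given }\St .
 \label{eq:coupling}
\end{equation}
Each retrieval has its original law, so $H(V_t\mid\Y^{[t]},\Omega)\le\phi$. By
\eqref{eq:adm} the law of a single answer does not depend on the index, so
$D\ge H(\Y^{[t]}\mid\Omega)$.

\begin{lemma}[Peeling with a remainder]
\label{lem:peel}
Let $W_t=V_t$ for all $t$, or $W_t=X_t$ for all $t$. If
$H(W_t\mid\Y^{[t]},\Omega)\le\varepsilon$ for every $t$, then
\begin{equation}
 H(\Y^{[1]}\mid\Omega)\ge\frac{H(W_1\mid\Omega)-\varepsilon}{\CPIR}
 +\rho^{L-1}H\bigl(\Y^{[1]},\dots,\Y^{[L]}\mid W_{1:L},\Omega\bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:peel}. The remainder contains the answers of
all $L$ retrievals, which is the source of the factor $L$ in \eqref{eq:phi}.

The next lemma splits the columns of each file into two parts. One part is
exposed by the answers and the products. On the other part the answers of a
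coalition say almost nothing about the product. Throughout, put
\[
 \xi=b\sqrt{bm}.
\]
Then $\xi\ge b^2$ and $\xi\ge b\sqrt m$, and $\xi=o(mb)$ when $b=o(m)$.

\begin{lemma}[Exposed columns]
\label{lem:closure}
Let $\emptyset\ne\Dm\subseteq[L]$ and $Z=(\Omega,(V_t,\Y^{[t]})_{t\in\Dm})$.
There are random subspaces $\K_t\subseteq\Fq^b$, $t\in\Dm$, jointly distributed
with $(X,\Omega)$, such that $G=(\K_t,X_t[\K_t])_{t\in\Dm}$ and
$r_t=b-\E\dim\K_t$ satisfy
\begin{align}
 H(G\mid Z)&\le L\xi,\label{eq:exposed}\\
 H\bigl(V_t\mid\Y^{[t]}_\T,V_{\Dm\setminus\{t\}},G,\Omega\bigr)
 &\ge kr_t-(2L+3)\xi\label{eq:hidden}
\end{align}
for every $t\in\Dm$ and every coalition $\T$.
\end{lemma}

The proof is in Appendix~\ref{app:closure}. Nonuniform innovations need two
further estimates, proved in Appendix~\ref{app:entropy}.

\begin{lemma}[Innovation entropies]
\label{lem:entropy}
\begin{enumerate}[(a)]
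\item For any random subspace $\K\subseteq\Fq^b$, possibly dependent on $X$,
$H(X_t\mid\K,X_t[\K])\le hm(b-\E\dim\K)+O(\xi)$.
\item $b\min\{k,hm\}-O(\xi)\le H(\A^\top X_t\mid\A)\le b\min\{k,hm\}$.
\end{enumerate}
\end{lemma}

\subsection{The Lower Bound}

\begin{theorem}[Concealed-operand converse]
\label{thm:converse}
In the model of Section~\ref{sec:model}, every admissible scheme satisfies
\begin{equation}
 D\ge b\,\Phi-O\bigl(b\sqrt{bm}+P_e\,mb\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $V=V_{1:L}$ and $J=H(\Y^{[1]},\dots,\Y^{[L]}\mid V,\Omega)$.
Lemmas~\ref{lem:peel} and~\ref{lem:entropy}(b) give
\begin{equation}
 D\ge\frac{b\min\{k,hm\}}{\CPIR}+\rho^{L-1}J-O(\xi+\phi).
 \label{eq:start}
\end{equation}
Since $J\ge0$, this proves the theorem when $k\ge hm$. Assume $k<hm$, and take
$G$ and $r_t$ from Lemma~\ref{lem:closure} with $\Dm=[L]$. By the chain rule and
\eqref{eq:exposed}, for every $t$,
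\begin{equation}
 J\ge H(G\mid V,\Omega)+H(\Y^{[t]}\mid V,G,\Omega)-L\xi .
 \label{eq:split}
\end{equation}

\emph{Step 1 (Cost of the exposed columns).}
The chain rule and \eqref{eq:hidden} give
$H(V\mid G,\Omega)\ge k\sum_\ell r_\ell-O(\xi)$.
Lemma~\ref{lem:entropy}(a) gives
$H(X\mid G,\Omega)\le hm\sum_\ell r_\ell+O(\xi)$. As $V$ is a function of
$(X,\Omega)$, subtracting yields
\[
 H(X\mid V,G,\Omega)\le(hm-k)\sum_\ell r_\ell+O(\xi).
\]
Also $H(X\mid V,\Omega)\ge L(hm-k)b$. Hence
\begin{equation}
 H(G\mid V,\Omega)\ge I(X;G\mid V,\Omega)
 \ge(hm-k)\sum_{\ell=1}^L(b-r_\ell)-O(\xi).
 \label{eq:step1}
\end{equation}

\emph{Step 2 (Cost of the remaining columns).}
Fix $t$ and put $F=((V_\ell)_{\ell\ne t},G,\Omega)$. For every coalition,
\eqref{eq:fano} and \eqref{eq:hidden} give
\[
 H(\Y^{[t]}\mid\Y^{[t]}_\T,F)\ge H(V_t\mid\Y^{[t]}_\T,F)-\phi
 \ge kr_t-O(\xi+\phi).
\]
By Han's inequality the average of the left side over $\T$ is at most
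$(1-\rho)H(\Y^{[t]}\mid F)$. Given $F$, the matrix $V_t$ is a linear map from
$\Fq^b$ into a known $k$-dimensional space, and its restriction to $\K_t$ is
known. Thus $H(V_t\mid F)\le kr_t$, and
\begin{equation}
 H(\Y^{[t]}\mid V,G,\Omega)\ge H(\Y^{[t]}\mid F)-kr_t
 \ge\frac{\rho k}{1-\rho}\,r_t-O(\xi+\phi).
 \label{eq:step2}
\end{equation}

\emph{Step 3 (Combining).}
Choose $t$ with $r_t$ largest. Then \eqref{eq:split}--\eqref{eq:step2} give
\[
 J\ge L(hm-k)(b-r_t)+\frac{\rho k}{1-\rho}\,r_t-O(\xi+\phi)
 \ge b\min\Bigl\{L(hm-k),\frac{\rho k}{1-\rho}\Bigr\}-O(\xi+\phi).
\]
Substituting in \eqref{eq:start} completes the proof.
\end{proof}

\subsection{A Matching Scheme and the Capacity Theorem}

The next scheme runs the PIR code of~\cite{tsc19} on about $k$ rows of each file.
It hides the operand with random coefficients on the other rows. In that code a
server stays silent with probability $N^{-L}$. Here it sends the other rows of
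all the files instead.

\begin{theorem}[Achievability without collusion]
\label{thm:scheme}
If $P_c=1$, there is an admissible scheme with $P_e\le q^{-\sqrt m}$ and
\[
 D\le\frac{kb}{\CPIR}+\rho^{L-1}L(m-k)b+O(b\sqrt m).
\]
\end{theorem}

\begin{proof}
\emph{Systematic form.} Let $k_1$ be the least multiple of $N-1$ that is at least
$k+\sqrt m$. Split $\B^{(\ell)}$ into its first $k_1$ rows $y_\ell$ and its other
rows $z_\ell$. If $k_1\ge m$, pad $y_\ell$ with zero rows and let $z_\ell$ be
empty; the scheme below then recovers the whole file. Otherwise split the basis
$R$ of the row space of $\A^\top$ as $[R_1\ R_2]$, where $R_1$ has $k_1$ columns.

The matrix $R_1$ has rank $k$ unless the row space contains a nonzero vector that
vanishes on the first $k_1$ coordinates. The row space is uniform, so this has
probability at most $q^{m-k_1}q^{k-m}\le q^{-\sqrt m}$. In that event put $M=0$
and accept an error. Otherwise choose $M$ with $R_1M=R_2$, so that
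$R\B^{(\theta)}=R_1(y_\theta+Mz_\theta)$.

\emph{Queries.} Split $y_\ell$ and $M$ into $N-1$ equal row blocks $y_{\ell,j}$
and $M_j$, $1\le j<N$. Put $y_{\ell,0}=0$ and $M_0=0$. Draw a uniform
$\kappa\in\mathbb Z_N^L$ and independent uniform matrices $K_1,\dots,K_L$ of the
size of $M_j$. Server $i\in\mathbb Z_N$ receives the pairs
$(\kappa^{(i)}_\ell,K^{(i)}_\ell)$, $\ell\in[L]$. These equal
$(\kappa_\ell,K_\ell)$ for $\ell\ne\theta$, and
\[
 \kappa^{(i)}_\theta=\kappa_\theta+i,\qquad
 K^{(i)}_\theta=K_\theta+M_{\kappa_\theta+i}.
\]
Each query is uniform given $(\A,\theta)$, so the scheme is admissible.

\emph{Answers and decoding.} If $\kappa^{(i)}\ne0$, server $i$ returns
\[
 s_i=\sum_{\ell=1}^L\bigl(y_{\ell,\kappa^{(i)}_\ell}+K^{(i)}_\ell z_\ell\bigr).
\]
If $\kappa^{(i)}=0$ it returns $(z_1,\dots,z_L)$, from which the user computes
$s_i$. With $j=\kappa_\theta+i$ we have $s_i=s+y_{\theta,j}+M_jz_\theta$, where
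$s$ does not depend on $i$. The server with $j=0$ supplies $s$. The others then
supply all blocks of $y_\theta+Mz_\theta$.

\emph{Download.} The event $\kappa^{(i)}=0$ has probability $N^{-L}$, and its
indicator has entropy at most $1$. Hence
\[
 D\le N\Bigl(1+(1-N^{-L})\frac{k_1b}{N-1}+N^{-L}L(m-k)b\Bigr).
\]
Since $N(1-N^{-L})/(N-1)=1/\CPIR$, the claim follows.
\end{proof}

\begin{theorem}[Exact download for tall files]
\label{thm:capacity}
Let $b=o(m)$. Then $D^*=b\Phi+o(mb)$ in each of the following cases.
\begin{enumerate}[(a)]
\item $k\le k^*$. Here $\Phi=k/(1-\rho)$.
\item $k\ge hm$. Here $\Phi=hm/\CPIR$.
\item $L=1$. Here $\Phi=\min\{hm,k/(1-\rho)\}$.
\item $P_c=1$ and $h=1$. Here
\[
 \Phi=\min\Bigl\{\frac{Nk}{N-1},\;\frac{k}{\CPIR}+\frac{L(m-k)}{N^{L-1}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:converse}. The condition $k\le k^*$ is
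equivalent to $L(hm-k)\ge\rho k/(1-\rho)$, and
$k/\CPIR+\rho^Lk/(1-\rho)=k/(1-\rho)$. This gives the stated forms of $\Phi$.
Proposition~\ref{prop:standard} attains them in (a)--(c). In (d), use the better
of Proposition~\ref{prop:standard}(a) and Theorem~\ref{thm:scheme}.
\end{proof}

\subsection{Worst-Case Download for Matrix--Vector Products}

The answers in Theorem~\ref{thm:scheme} have variable length. Say that a scheme
has \emph{worst-case download} $\Lambda$ if, for every value of the queries, the
answer tuple $\Y$ takes at most $q^\Lambda$ values. Define $\Lambda^*$ in the
same way as $D^*$.

\begin{theorem}[Exact worst-case download]
\label{thm:worst}
For $b=1$ and all $N$, $P_c$, $L$, $k$ and innovation laws of
Section~\ref{sec:model},
\[
 \Lambda^*=\min\Bigl\{\frac{k}{1-\rho},\;\frac{hm}{\CPIR}\Bigr\}+o(m).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:standard} gives the upper bound. For the converse, fix
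$\eta>0$ and consider admissible schemes with $P_e\to0$ and
$(1-\rho)\Lambda\le k-\eta m$, along any sequence of values of $m$. It suffices
to show that $\Lambda\ge hm/\CPIR-o(m)$.

Fix $t$, apply Lemma~\ref{lem:closure} with $\Dm=\{t\}$, and put $F=(G,\Omega)$.
Now $\K_t$ is $\{0\}$ or $\Fq$, and $r_t=\Pr[\K_t=\{0\}]$. By \eqref{eq:fano} and
\eqref{eq:hidden}, every coalition satisfies
\[
 I(V_t;\Y^{[t]}\mid\Y^{[t]}_\T,F)\ge kr_t-o(m).
\]
A value $f$ of $F$ with $\K_t=\Fq$ determines $V_t$ and contributes nothing. Any
other value contributes at most $H(\Y^{[t]}\mid\Y^{[t]}_\T,F=f)$, whose average
over $\T$ is at most $(1-\rho)\Lambda$ by Han's inequality. Hence
$r_t(k-(1-\rho)\Lambda)\le o(m)$, so $r_t\to0$. By \eqref{eq:exposed},
\[
 H(X_t\mid\Y^{[t]},\Omega)\le\phi+H(G\mid Z)+H(X_t\mid G)
 \le\phi+L\sqrt m+mr_t=o(m).
\]
This holds for every $t$. Lemma~\ref{lem:peel} with $W_t=X_t$ gives
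$\Lambda\ge H(\Y^{[1]}\mid\Omega)\ge hm/\CPIR-o(m)$.
\end{proof}

\begin{example}
Let $N=L=2$, $P_c=1$, $h=1$, $b=1$ and $k/m\to\alpha$. The downloads divided by
$m$ have the following limits.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & formula & $\alpha=1/2$ & $\alpha=2/3$ & $\alpha=3/4$\\
\midrule
functional bound & $3\alpha/2$ & $3/4$ & $1$ & $9/8$\\
$D^*$ & $\min\{2\alpha,1+\alpha/2\}$ & $1$ & $4/3$ & $11/8$\\
$\Lambda^*$ & $\min\{2\alpha,3/2\}$ & $1$ & $4/3$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Square Files}
\label{sec:square}

When $b=m$, the error term of Theorem~\ref{thm:converse} is as large as the main
term. The following bound holds for every shape.

\begin{proposition}[A converse for all shapes]
\label{prop:all}
Let $h=1$ and $\tilde\rho=P_ck/(P_ck+(N-P_c)m)$. For every $b\le m$, every
admissible scheme satisfies
\[
 D\ge\frac{1-\tilde\rho^{\,L}}{1-\rho}\,(kb-\phi).
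\]
\end{proposition}

\begin{proof}
Use the coupling of Section~\ref{sec:coupling} and put $\alpha=k/m$. Let
$d_t=H(\Y^{[t]}\mid X_{>t},\Omega)$ and $c_t=H(\bar\Y\mid X_{>t},\Omega)$, with
$d_0=c_0=0$. By \eqref{eq:coupling} and Han's inequality, $c_t\ge\rho d_t$.

Given $(\T_0,\bar Q)$, the row space of $\A_t^\top$ is distributed as the span of
any $k$ prescribed rows of a uniform $g\in\mathrm{GL}_m(\Fq)$. Apply Han's
inequality to the rows of $gX_t$ and average over $g$. This gives
$H(V_t\mid\bar\Y,X_{>t},\Omega)\ge\alpha H(X_t\mid\bar\Y,X_{>t},\Omega)$. Since
$H(V_t\mid X_{>t},\Omega)=kb=\alpha H(X_t\mid X_{>t},\Omega)$,
\[
 I(V_t;\bar\Y\mid X_{>t},\Omega)\le\alpha I(X_t;\bar\Y\mid X_{>t},\Omega)
 =\alpha(c_t-c_{t-1}).
\]
With \eqref{eq:fano} this yields
\begin{align*}
 d_t\ge kb-\phi+H(\bar\Y\mid V_t,X_{>t},\Omega)
 &\ge kb-\phi+(1-\alpha)c_t+\alpha c_{t-1}\\
 &\ge kb-\phi+\rho(1-\alpha)d_t+\rho\alpha d_{t-1}.
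\end{align*}
For $d=(kb-\phi)/(1-\rho)$ this reads $d-d_t\le\tilde\rho\,(d-d_{t-1})$. Hence
$D\ge d_L\ge(1-\tilde\rho^{\,L})d$.
\end{proof}

Since $\tilde\rho<\rho$, the functional bound of~\cite{an26} is not tight for
square files with uniform innovations at any fixed $0<k/m<1$. For $k\le m/2$ the
multi-message reasoning of~\cite{jj21} also leads to this conclusion. The next
scheme shows that the tall-file formula is not the general answer either. Its
antisymmetric answers resemble the two-term sums of~\cite{sj19,gh23}.

\begin{proposition}[Transposition scheme]
\label{prop:transpose}
Let $b=m$, $N=2$, $P_c=1$, $L=1$ and $h=1$. There is an admissible scheme with
$P_e\le q^{-m}$ and $D\le m^2-\tfrac12(m-k)^2+O(m)$. For fixed $k/m$ with
$\sqrt2-1<k/m<1$, this is smaller than $b\Phi=m\min\{m,2k\}$ at first order.
\end{proposition}

\begin{proof}
Let $\B$ be the file and $R$ a basis of the row space of $\A^\top$. Draw a
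uniform $g\in\mathrm{GL}_m(\Fq)$. Independently draw a uniform linear map
$\sigma$ from the alternating $m\times m$ matrices to $\Fq^{\mu+m}$, where
$\mu=\binom m2-\binom k2$. Server~1 receives $(g,\sigma)$ and returns
$\sigma(E)$, where $E=\B g-(\B g)^\top$. Server~2 receives $gR^\top$ and returns
$W=\B gR^\top$. The matrix $gR^\top$ is uniform of full rank whatever $R$ is, so
the scheme is admissible.

The user knows $RER^\top=RW-(RW)^\top$. The map $E\mapsto RER^\top$ is onto the
alternating $k\times k$ matrices, so its kernel has dimension $\mu$. By a union
bound, $\sigma$ is injective on this kernel except with probability $q^{-m}$. The
user then recovers $E$ and computes $R\B=(RE+W^\top)g^{-1}$. The download is
$\mu+m+mk$ symbols.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{On the Relationship to PIR}

A PIR scheme improves on secret sharing because the answers of a coalition carry
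some information about the desired file. In private computation with long
messages they can do so for every candidate function at no extra
cost~\cite{sj19}. Lemma~\ref{lem:closure} shows that for tall files and a random
operand they can do so only by exposing whole columns. In the remainder of
Lemma~\ref{lem:peel}, exposing one column of each file costs $L(hm-k)$ symbols,
while keeping a column unexposed costs $\rho k/(1-\rho)$. These costs are equal
at $k^*$.

Tallness is used because a subspace of $\Fq^b$ has entropy at most $b^2=o(mb)$,
so its dependence on the operand is negligible. The transposition scheme exploits
exactly this dependence: the columns it requests from the second server are
chosen according to the row space.

\subsection{Extensions and Open Problems}

For tall files, $D^*$ remains undetermined when $L\ge2$, $k^*<k<hm$, and either
$P_c\ge2$ or $h<1$. There it lies between $b\Phi$ and
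$b\min\{k/(1-\rho),hm/\CPIR\}$, up to $o(mb)$, and the two bounds agree at both
ends of the interval. The square case is also open. Finally, the converse relies
on the collision bound of Lemma~\ref{lem:view}(b). Structured operand laws, such
as the coordinate selectors of~\cite{an26}, do not satisfy that bound and are not
covered.

\section{Conclusion}
\label{sec:concl}

For tall files and a uniformly random operand, concealing the row space adds at
least the second term of \eqref{eq:phi} to the functional bound. This term is
exact in the four cases of Theorem~\ref{thm:capacity}. For $k\le k^*$ it cancels
the whole finite-library gain of PIR, and no scheme improves on secret sharing at
first order.

\appendices

\section{Proof of Lemma~\ref{lem:peel}: Peeling with a Remainder}
\label{app:peel}

Given $\Omega$, the $W_t$ are independent, and $w=H(W_t\mid\Omega)$ does not
depend on $t$. Put
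\[
 d_t=H(\Y^{[t]}\mid W_{<t},\Omega),\qquad
 \delta_t=H(\Y^{[t]}\mid\bar\Y,W_{1:L},\Omega).
\]
Since $\bar\Y$ is part of $\Y^{[t]}$,
\begin{align*}
 d_t&=I(W_t;\Y^{[t]}\mid W_{<t},\Omega)+H(\bar\Y\mid W_{\le t},\Omega)
 +H(\Y^{[t]}\mid\bar\Y,W_{\le t},\Omega)\\
 &\ge w-\varepsilon+H(\bar\Y\mid W_{\le t},\Omega)+\delta_t .
\end{align*}
Let $t<L$. Because $X\indep\Omega$, the entropy
$H(\Y^{[t+1]}_\T\mid W_{\le t},\Omega=\omega)$ depends on $\omega$ only through
$(\St,Q^{[t+1]},\A_1,\dots,\A_t)$. By \eqref{eq:coupling}, $\T_0$ is uniform and
independent of that tuple. As $\bar\Y=\Y^{[t+1]}_{\T_0}$, Han's inequality gives
$H(\bar\Y\mid W_{\le t},\Omega)\ge\rho d_{t+1}$. Iterating,
\[
 d_1\ge\sum_{t=1}^L\rho^{t-1}(w-\varepsilon+\delta_t)
 +\rho^{L-1}H(\bar\Y\mid W_{1:L},\Omega).
\]
The lemma follows from $\rho^{t-1}\delta_t\ge\rho^{L-1}\delta_t$ and the
subadditivity bound
\[
 H(\bar\Y\mid W_{1:L},\Omega)+\sum_{t=1}^L\delta_t
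 \ge H(\Y^{[1]},\dots,\Y^{[L]}\mid W_{1:L},\Omega).
\]

\section{Proof of Lemma~\ref{lem:closure}: Exposed Columns}
\label{app:closure}

\textbf{Step 1 (An extremal choice).}
Put $\lambda=\sqrt{bm}$. Over all conditional laws of $\K=(\K_\ell)_{\ell\in\Dm}$
given $(X,\Omega)$, maximize
\[
 \Psi=\lambda\sum_{\ell\in\Dm}\E\dim\K_\ell-H(G\mid Z).
\]
This is a continuous function on a compact set, so a maximizer exists. Fix one.
The zero subspaces give $\Psi=0$, so $H(G\mid Z)\le\lambda Lb=L\xi$. This is
\eqref{eq:exposed}.

\textbf{Step 2 (A copy exposes few additional columns).}
Fix $t\in\Dm$ and a coalition $\T$. Put
\[
 U=\bigl(\Y^{[t]}_\T,V_{\Dm\setminus\{t\}},G\bigr),\qquad \Gamma=(U,V_t,\Omega),
\]
and let $X'$ be a copy of $X$ over $\Gamma$. The variable $\Gamma$ contains
$(\Omega,\K)$ and is a function of $(X,\Omega,\K)$. So $(X',\Omega,\K)$ has the
law of $(X,\Omega,\K)$ and almost surely produces the same $\Gamma$. In
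particular $\K'_t=\ker(X_t-X'_t)$ contains $\K_t$. Let $r'_t=b-\E\dim\K'_t$, and
let $G'$ be obtained from $G$ by using $\K'_t$ in place of $\K_t$.

There are at most $q^{b^2}$ subspaces of $\Fq^b$, so $H(\K'_t)\le b^2$. Given
$\K'_t$, the restriction $X_t[\K'_t]$ is a function of $X$ and also a function of
$X'$. Since $I(X;X'\mid\Gamma)=0$,
\[
 H(X_t[\K'_t]\mid\Gamma,\K'_t)\le I(X;X'\mid\Gamma,\K'_t)
 \le I(X;X',\K'_t\mid\Gamma)\le b^2 .
\]
As $\Gamma$ is a function of $(G,Z)$, it follows that
$H(G'\mid Z)\le H(G\mid Z)+2b^2$. The conditional law of the enlarged tuple given
$(X,\Omega)$ is a competitor in Step~1. Maximality therefore gives
$\lambda(r_t-r'_t)\le2b^2$, and so
\begin{equation}
 k(r_t-r'_t)\le2mb^2/\lambda=2\xi .
 \label{eq:increment}
\end{equation}

\textbf{Step 3 (The collision inequality).}
Let $\Omega_0=(\St,Q^{[t]}_\T,(\A_\ell)_{\ell\ne t})$. Then $U$ is a function of
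$(X,\Omega_0,\K)$. By \eqref{eq:coupling} and Lemma~\ref{lem:view}(a), the law of
$\A_t$ given $\Omega_0$ is the law of $\A$ given $\St$. So
Lemma~\ref{lem:view}(b) supplies hypothesis (ii) of Lemma~\ref{lem:collision}
with $\mathcal J=\{t\}$. Hypotheses (i) and (iii) follow from $X\indep\Omega$ and
Step~2. Moreover $H(\K)\le Lb^2$ and
$H(X'\mid X,\Omega)\ge H(X'\mid X,\Gamma)=H(X\mid\Gamma)$. Hence
\[
 H(V_t\mid U,\Omega)=H(X\mid U,\Omega)-H(X\mid\Gamma)
 \ge k'r'_t-2Lb^2\ge kr'_t-(2L+1)b^2 ,
\]
where the last step uses $k-k'\le b$ and $r_t'\le b$. Together with
\eqref{eq:increment} and $b^2\le\xi$, this proves \eqref{eq:hidden}.

\section{Proof of Lemma~\ref{lem:entropy}: Innovation Entropies}
\label{app:entropy}

(a) For each subspace $\K$ fix a set $I(\K)\subseteq[b]$ of $b-\dim\K$ indices
whose unit vectors span a complement of $\K$. The matrix $X_t$ is determined by
$\K$, $X_t[\K]$ and its columns in $I(\K)$. Let $\imath_j$ be the negative
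logarithm of the probability of column $j$ under the i.i.d.\ law. It has mean
$hm$ and variance $O(m)$. By nonnegativity of relative entropy, applied for each
value of $\K$, the entropy of the selected columns given $\K$ is at most
\[
 \E\sum_{j\in I(\K)}\imath_j
 \le hm\,\E|I(\K)|+\sum_{j=1}^b\E|\imath_j-hm|
 =hm(b-\E\dim\K)+O(b\sqrt m).
\]

(b) The upper bound holds because $H(X_t)=hmb$ and $\A^\top X_t$ takes at most
$q^{kb}$ values given $\A$. For the lower bound, let $X'_t$ be a copy of $X_t$
over $(\A,\A^\top X_t)$. Put $\K=\ker(X_t-X'_t)$ and $r=b-\E\dim\K$. Apply
Lemma~\ref{lem:collision} to this exchangeable pair with $\Omega=\A$,
$\Omega_0=\St$ and $U=X_t[\K]$. With part (a) it gives
\[
 hm\,r+O(\xi)\ge H(X_t\mid\A,\A^\top X_t)+k'r-2b^2 .
\]
Thus $H(X_t\mid\A,\A^\top X_t)\le(hm-k)^+b+O(\xi)$. Subtracting this from
$H(X_t\mid\A)=hmb$ proves the claim.

\end{document}
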